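\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}
{\Large The critical isolation capacity for eliminating an endemic disease with slowly waning immunity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\noindent{\small Abstract. We consider deterministic compartmental models, among them the SAILR model for SARS-CoV-2, in which the isolated class may not exceed a capacity $\widehat L$ and immunity wanes at a small rate $\xi$. Transmission rates are constant and no cases are imported. Assuming that the endemic state is stable, in a nondegenerate sense, and that detection at the maximal rates makes the infection subcritical, we find the least capacity for which some time dependent isolation policy eliminates the disease from the endemic state. It equals $\kappa C\xi^2(1+O(\sqrt\xi))$ as $\xi\to0$, where $C$ is given by an explicit formula and the number $\kappa\in(0,1)$, numerically about $0.622$, does not depend on the model. Below this threshold, every policy leaves the mean prevalence asymptotically unchanged. Above it, elimination is achieved essentially by isolating only when the prevalence is under its endemic level, and for any fixed multiple $>1$ of the threshold this policy is asymptotically time optimal. The stability hypotheses are verified for irreducible mass action models with any number of groups and stages and with reproduction number above one. In these models constant detection rates need a capacity of order at least $\xi$. For a single group, the same critical capacity allows elimination from every initial state.}

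\section{Introduction}

The number of people who can be kept in isolation at one time is limited. Marinoschi \cite{Mar} included this restriction as a state constraint $L\le\widehat L$ in a model for SARS-CoV-2, called SAILR. She obtained necessary optimality conditions for constant detection rates on short time intervals, and proved that the disease dies out when immunity is permanent. When immunity wanes, the disease can become endemic, and then the first question is how large $\widehat L$ has to be for isolation to eliminate it. The second is how the available places should be used.

Limited resources have been studied mainly in two ways. One is the analysis of a single outbreak. Optimal isolation with a bounded total supply is treated in \cite{HD}, \cite{ADPH}, and the dependence of the final size on the isolation capacity in \cite{AS}; see \cite{FS} for a model with reinfection. The other is the bifurcation analysis of low dimensional endemic models with a prescribed removal law \cite{WR}, \cite{W}, \cite{SZ}. The work closest to ours is that of Wang and Ruan \cite{WR}. For a planar model with constant removal, they found that the removal can destabilize the endemic state, so that the disease may disappear at a capacity for which endemic equilibria still exist. The use of timing is also known in vaccination. Pulse strategies were proposed in \cite{Agur}, and Khasin, Dykman and Meerson \cite{KDM} showed that pulses in resonance with the damped epidemic oscillations raise the rate of random extinction. As far as we know, the least capacity for elimination, over all time dependent policies, has not been determined even for the SIRS model.

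In this paper we determine it for slowly waning immunity, in models with any number of compartments. Near the endemic state such models are perturbations of a conservative oscillator. This reduction goes back to Smith \cite{Smith} and Schwartz and Smith \cite{SS}; see \cite{JKPS} for the large outbreaks. We combine it with averaging \cite{SVM} and with the idea of energy control, familiar from the swing-up of a pendulum \cite{AF}. Two further ingredients are needed. The first is an energy balance valid for all controls which respect the state constraint, including rapidly varying ones. The second is an analysis of very deep troughs, where the control is no longer a small perturbation.

\subsection{Mathematical model}

The SAILR model describes the fractions of susceptible ($S$), undetected asymptomatic ($A$), undetected symptomatic ($I$), isolated ($L$) and recovered ($R=1-S-A-I-L$) individuals:
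\begin{equation}\label{sailr}
\begin{aligned}
S'&=-S(\beta_AA+\beta_II)+\xi R,\\
A'&=S(\beta_AA+\beta_II)-(\sigma+\mu_A+l_A)A,\\
I'&=\sigma A-(\mu_I+l_I)I,\\
L'&=l_AA+l_II-\mu_LL.
\end{aligned}
\end{equation}
We let the detection rates $l_A,l_I$ depend on time and keep the other coefficients constant. More generally, we study
\begin{align}
S'&=\xi f(S,x,L)-B(S)x,\label{m1}\\
x'&=(M(S)+\xi M_1)x-w,\qquad w_i=l_i(t)x_i,\label{m2}\\
L'&=w-\mu_LL.\label{m3}
\end{align}
Here $S\in\mathbb R^m$ collects the uninfected classes, $x\in\mathbb R^n_+$ the undetected infected classes, $L_i$ is the isolated population coming from class $i$, and $\mu_L>0$. The terms with the factor $\xi$ describe slow processes, such as loss of immunity, births and deaths. Vector inequalities are meant componentwise and $|\cdot|$ is the $\ell^1$ norm.

The functions $f,B,M$ are of class $C^3$. The states belong to a compact set $\Sigma\subset\mathbb R^m\times\mathbb R^n_+\times\mathbb R^n_+$ which is positively invariant for all controls and all small $\xi$. On $\Sigma$ the matrices $M(S)$ and $M_1$ have nonnegative off-diagonal entries. We fix maximal detection rates $\bar l\ge0$, $\bar l\ne0$, and write $D=\diag\bar l$. A class with $\bar l_i=0$ is undetectable. A measurable control is \emph{admissible} if
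\[
0\le l(t)\le\bar l,\qquad |L(t)|\le\widehat L\qquad\text{for all }t\ge0 .
\]
The first hypothesis says that there is an endemic state in the limit $\xi\to0$.

\medskip
\noindent$(H_1)$ There are $S^*$ and $\phi>0$ such that $M^*:=M(S^*)$ is irreducible, $M^*\phi=0$ and $f(S^*,0,0)=B(S^*)\phi=:u$. The set $\Sigma$ contains all points with $x,L\ge0$ close to $(S^*,0,0)$.
\medskip

By the Perron--Frobenius theorem, $0$ is a simple eigenvalue of $M^*$ and the others have negative real part. Let $v>0$ be the row vector with $vM^*=0$, $v\phi=1$. Its entries are the reproductive values of the infected classes. For $S$ near $S^*$, let $r(S)$ be the principal eigenvalue of $M(S)$ and $\phi(S)$ its eigenvector, with $v\phi(S)=1$. Let $a=\nabla r(S^*)$, a row vector, and let $\mathcal A$ be the Jacobian matrix at $S^*$ of
\[
S\mapsto f(S,0,0)-B(S)\phi(S).
\]

\noindent$(H_2)$ We have $\omega^2:=au>0$ and $\gamma:=-a\mathcal Au/\omega^2>0$. If $\Pi$ is the projection onto $\ker a$ along $u$, the restriction of $\Pi\mathcal A$ to $\ker a$ is Hurwitz.
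\medskip

This is the stability hypothesis. As Proposition \ref{period} will show, small oscillations have frequency about $\omega\sqrt\xi$ and lose energy at the rate $\gamma\xi$. The last hypothesis is used only where stated. It says that detection at the maximal rates makes the infection subcritical.

\medskip
\noindent$(H_3)$ There are a row vector $\bar v>0$ and $c>0$ with $\bar v(M(S)-D)\le-c\bar v$ on $\Sigma$.
\medskip

Under $(H_1)$, $(H_2)$ and for small $\xi$, the system with $l=0$ has an equilibrium
\begin{equation}\label{endemic}
X_\xi=\bigl(S^*+O(\xi),\ \xi\phi+O(\xi^2),\ 0\bigr),
\end{equation}
which we call the endemic state. Indeed, let $r(S,\xi),\phi(S,\xi)$ be the normalized principal eigenpair of $M(S)+\xi M_1$ and set $x=\xi y\phi(S,\xi)$. We must solve $r(S,\xi)=0$ and $f(S,x,0)=yB(S)\phi(S,\xi)$. At $(S,y,\xi)=(S^*,1,0)$ the differential in $(S,y)$ is $(z,s)\mapsto(az,\mathcal Az-su)$. It is injective by $(H_2)$, so the implicit function theorem applies.

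\subsection{Problem statement}

Unless stated otherwise, solutions start from $X_\xi$.

\medskip
\textbf{Problem} $(P_c)$. Find the infimum $\widehat L_c(\xi)$ of the capacities for which some admissible control gives $x(t)\to0$ as $t\to\infty$.

\medskip
\textbf{Problem} $(P_t)$. For a given capacity, find the infimum $T_\xi$ of the times at which an admissible control can achieve $|x|\le\xi^3$.
\medskip

The answers are expressed by means of the oscillator
\begin{equation}\label{osc}
\dot q=1-y,\qquad \dot y=qy\qquad(y>0),
\end{equation}
which conserves the energy $H=\frac12q^2+y-1-\log y$. Each level $H=E>0$ is a periodic orbit, of period $P(E)$, and we set $P(0)=2\pi$. Writing $\oint$ for the time integral over one period, we define
\begin{equation}\label{kappa}
J(E)=\oint q^2,\qquad G(E)=\oint\Bigl(\frac1y-1\Bigr)^+,\qquad \kappa=\sup_{E>0}\frac{J(E)}{G(E)}.
\end{equation}
Let $k$ be a class with the largest $v_k$ among those with $\bar l_k>0$. We write the capacity as
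\begin{equation}\label{unit}
\widehat L=\lambda\Lambda_\xi,\qquad \Lambda_\xi=\frac{\gamma\,\xi^2}{\mu_Lv_k},\qquad\lambda>0.
\end{equation}
Our main result, Theorem \ref{main}, gives under $(H_1)$--$(H_3)$
\[
\widehat L_c(\xi)=\kappa\Lambda_\xi\bigl(1+O(\sqrt\xi)\bigr).
\]
Without $(H_3)$, the same threshold decides whether the prevalence stays of order $\xi$ under every control or can be brought below $e^{-c/\xi}$.

Section 2 treats problem $(P_c)$. The energy balance is proved in Proposition \ref{period}, and an eliminating control is built in Propositions \ref{start}--\ref{final}. Proposition \ref{full} shows that for $\kappa<\lambda<1$ the policy of keeping all places filled with class $k$ fails, although the threshold is exceeded. Problem $(P_t)$ is solved asymptotically in Section 3. In Section 4 we verify the hypotheses for mass action models, compute $\Lambda_\xi$ for a single group and treat arbitrary initial states in that case. Section 5 contains some comments.

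\section{Problem $(P_c)$}

In Sections 2 and 3 we assume $(H_1)$ and $(H_2)$. We begin with the oscillator. From the definition of $H$ and $\log y\le y/2$ we have
\begin{equation}\label{Hbounds}
|q|\le\sqrt{2H},\qquad y\le2(H+1),\qquad|\log y|\le H+1.
\end{equation}
Let $G_0(E)=\oint(1/y-1)$.

\begin{proposition}\label{oscprop}
For every continuous function $g$,
\begin{equation}\label{ident}
\oint q=\oint qy=\oint g(q)(1-y)=0,\qquad\oint y=P,\qquad\oint q^2y=J.
\end{equation}
The period $P$ is continuous on $[0,\infty)$, and $J,G,G_0$ are locally Lipschitz on $(0,\infty)$. As $E\to0$ we have $J\sim G_0\sim2\pi E$ and $G\sim2\sqrt{2E}$. For large $E$ we have $P\le CE$, $J\le CE^2$ and $G\ge e^E$. The supremum in \eqref{kappa} is attained at some $E_*>0$, and $0<\kappa<1$.
\end{proposition}

\begin{proof}
The functions $q$, $qy$ and $g(q)(1-y)$ are the time derivatives of $\log y$, $y$ and a primitive of $g$ evaluated at $q$. Taking $g=1$ and $g=q^2$ completes \eqref{ident}. The regularity follows from the smooth dependence on initial data and from the fact that $(0,1)$ is a nondegenerate center with frequency $1$.

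Let $y_-(s)\le1\le y_+(s)$ be the roots of $y-1-\log y=s$. Since $J=\oint q\dot y$ is the area inside the orbit and $(1/y-1)=\dot q/y$,
\begin{equation}\label{quad}
J=\int_{-\sqrt{2E}}^{\sqrt{2E}}(y_+-y_-)\Bigl(E-\frac{q^2}2\Bigr)dq,\qquad
G=\int_{-\sqrt{2E}}^{\sqrt{2E}}\frac{dq}{y_-(E-q^2/2)} .
\end{equation}
Differentiating $q/y$ gives $G_0=\oint q^2/y$. These formulas yield the behavior as $E\to0$. Since $y_-(s)\le e^{-s}$, we have $G\ge2e^{E-1/2}\ge e^E$ for $E\ge1/2$. For large $E$, $|\dot q|\ge1/2$ on the two arcs where $|q|\le1$, and $\log y$ moves with speed at least $1$ on the other two. By \eqref{Hbounds}, $P\le CE$ and $J\le2EP$.

Thus $J/G\to0$ at $0$ and at $\infty$, and the supremum is attained. Finally $G_0+J=\oint q^2(1/y+y)\ge2J$, so $G>G_0\ge J$ and $\kappa<1$.
\end{proof}

A numerical evaluation of \eqref{quad} gives $\kappa\approx0.622$ and $E_*\approx0.43$. These values are not used in the proofs.

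\subsection{The energy balance}

If we replace $(\xi,f,M_1)$ by $(\omega^2\xi,f/\omega^2,M_1/\omega^2)$, the system and the quantities $\xi\phi$, $\gamma\xi$, $\Lambda_\xi$ do not change, while $\omega$ becomes $1$. In the proofs of Sections 2 and 3 we therefore assume $au=1$. Set
\[
\eps=\sqrt\xi,\qquad\tau=\eps t,\qquad z=\frac{S-S^*}\eps=qu+\zeta,\qquad q=az,\qquad\zeta=\Pi z,
\]
\[
y=\frac{vx}{\eps^2},\qquad p=\frac x{vx},\qquad\rho=p-\phi(S),\qquad U=\frac{vw}{\eps^4}.
\]
A dot denotes $d/d\tau$, and $H$ means $H(q,y)$. The vector $p$ lies in a fixed compact simplex, and $\rho\in\ker v$. By Lyapunov's theorem there are Euclidean norms $\|\cdot\|$ on $\ker v$ and on $\ker a$ for which
\begin{equation}\label{norms}
\langle M^*\rho,\rho\rangle\le-c\|\rho\|^2,\qquad\langle\Pi\mathcal A\zeta,\zeta\rangle\le-c\|\zeta\|^2.
\end{equation}

We suppose that $\lambda\le\bar\lambda$ for a fixed $\bar\lambda$ and that $\eps$ is small enough. The positive constants $c,C$ and those in $O(\cdot)$ may depend on the model, on $\bar\lambda$ and on numbers declared fixed. They never depend on $\eps$ or on the control.

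\begin{proposition}\label{normal}
There are $c_0>0$, matrices with $\mathcal A_1-\mathcal A_2=\mathcal A$, and a polynomial $Q$ of degree at most two with the following property. Along an admissible solution, at almost every time at which $|z|\le K$ and $y\le K$, with $1\le K\le c_0/\eps$,
\begin{align}
\dot z&=(1-y)u+\eps(\mathcal A_1-y\mathcal A_2)z+O\bigl(K^3(\eps^2+\|\rho\|)\bigr),\label{zeq}\\
\dot y/y&=q+\eps Q(z)-\eps U/y+O\bigl(K^3(\eps^2+\|\rho\|)\bigr),\label{yeq}\\
\eps\frac d{d\tau}\|\rho\|&\le-c\|\rho\|+C\eps^2(1+y+U/y),\label{rhoeq}
\end{align}
with constants independent of $K$. Consequently,
\begin{equation}\label{Heq}
\dot H=\eps\Bigl[q\,a(\mathcal A_1-y\mathcal A_2)z+(y-1)Q(z)+U\Bigl(\frac1y-1\Bigr)\Bigr]+O\bigl(K^4(\eps^2+\|\rho\|)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal A_1$ and $\mathcal A_2$ be the Jacobian matrices of $f(S,0,0)$ and $B(S)\phi(S)$ at $S^*$. By \eqref{m1},
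\[
\dot z=f(S,x,L)-yB(S)(\phi(S)+\rho).
\]
Since $|x|\le C\eps^2y$ and $|L|\le C\eps^4$, Taylor's formula gives \eqref{zeq}. By \eqref{m2} and $vM^*=0$,
\[
\dot y/y=\eps^{-1}r(S)+\eps^{-1}v(M(S)-M^*)\rho+\eps\,vM_1p-\eps U/y .
\]
This gives \eqref{yeq} with $Q(z)=\frac12r''(S^*)(z,z)+vM_1\phi$.

Next, $|w|/(vx)\le C\eps^2U/y$, so in the original time
\[
p'=\mathcal N(S,p)+O\bigl(\eps^2(1+U/y)\bigr),\qquad\mathcal N(S,p):=M(S)p-(vM(S)p)p .
\]
We have $\mathcal N(S,\phi(S))=0$. Also, $\mathcal N(S,p)-M^*p=(\mathrm{Id}-pv)(M(S)-M^*)p$ is Lipschitz in $p$, on bounded sets, with constant $C|S-S^*|$. Since $|S'|\le C\eps^2(1+y)$,
\[
\rho'=M^*\rho+O(|S-S^*|\,\|\rho\|)+O\bigl(\eps^2(1+y+U/y)\bigr).
\]
For small $c_0$, \eqref{norms} yields \eqref{rhoeq}. Finally, \eqref{Heq} follows from $\dot H=q\dot q+(y-1)\dot y/y$.
\end{proof}

The state constraint does not bound $U$ pointwise uniformly in $\eps$, but it does so in the mean. Let $\theta=|L|/\widehat L\in[0,1]$. By the choice of $k$ we have $vw\le v_k|w|$, so \eqref{m3} and \eqref{unit} give
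\begin{equation}\label{cap}
0\le U\le\lambda\gamma\bigl(\theta+\eps\dot\theta/\mu_L\bigr),
\end{equation}
with equality on the right if only class $k$ is isolated. Integrating by parts, for a Lipschitz function $g\ge0$ on an interval $\mathcal I$ we get
\begin{equation}\label{cap2}
\int_{\mathcal I}Ug\le\lambda\gamma\int_{\mathcal I}g+C\eps\Bigl(\max_{\mathcal I}g+\int_{\mathcal I}|\dot g|\Bigr).
\end{equation}
In particular $\int_{\mathcal I}U\le C(|\mathcal I|+\eps)$.

We call a state \emph{relaxed} if $\|\zeta\|\le1$, $\|\rho\|\le\eps$ and $|L|\le\widehat L$. By \eqref{endemic}, $X_\xi$ is relaxed and has $H=O(\eps^2)$.

\begin{proposition}\label{period}
Fix $\bar E>0$. Let an admissible solution be relaxed at time $\tau_0$, with $H=E\le\bar E$. Let $(q_0,y_0)$ be the solution of \eqref{osc} which equals $(q,y)$ at $\tau_0$, and let $\tau_1=\tau_0+P(E)$. Then
\begin{equation}\label{close}
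|q-q_0|+|y-y_0|+\|\zeta-\zeta(\tau_0)\|+\|\rho\|\le C\eps\quad\text{on }[\tau_0,\tau_1],
\end{equation}
the state at time $\tau_1$ is relaxed, and
\begin{equation}\label{balance}
H(\tau_1)-E=\eps\int_{\tau_0}^{\tau_1}U\Bigl(\frac1{y_0}-1\Bigr)d\tau-\eps\gamma J(E)+O(\eps^2).
\end{equation}
In particular,
\begin{equation}\label{upper}
H(\tau_1)\le E+\eps\gamma F_\lambda(E)+C\eps^2,\qquad F_\lambda:=\lambda G-J .
\end{equation}
\end{proposition}

\begin{proof}
Consider the largest initial part of $[\tau_0,\tau_1]$ on which $H\le\bar E+1$ and $\|\zeta\|\le2$. There $z$, $y$ and $1/y$ are bounded. By \eqref{rhoeq},
\[
\|\rho(\tau)\|\le\eps e^{-c(\tau-\tau_0)/\eps}+C\eps\int_{\tau_0}^\tau e^{-c(\tau-s)/\eps}(1+U(s))\,ds .
\]
We split the integral into intervals of length at most $\eps$, on each of which $\int U\le C\eps$, and obtain
\begin{equation}\label{rhobound}
\|\rho(\tau)\|\le\eps e^{-c(\tau-\tau_0)/\eps}+C\eps^2,\qquad\int\|\rho\|\,d\tau\le C\eps^2 .
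\end{equation}
By \eqref{zeq} and \eqref{yeq}, the triple $(q,y,\zeta)$ solves \eqref{osc} and $\dot\zeta=0$ up to terms of $L^1$ norm $O(\eps)$. Gronwall's lemma gives \eqref{close} on the part considered, which is therefore the whole interval.

Let $\zeta_0=\zeta(\tau_0)$. We integrate \eqref{Heq} and replace $(z,y)$ by $(q_0u+\zeta_0,y_0)$. By \eqref{close}, \eqref{rhobound} and $\int U\le C$, the total error is $O(\eps^2)$. By \eqref{ident},
\[
\oint q_0\,a(\mathcal A_1-y_0\mathcal A_2)(q_0u+\zeta_0)=(a\mathcal Au)J=-\gamma J,\qquad\oint(y_0-1)Q(q_0u+\zeta_0)=0 .
\]
This proves \eqref{balance}, and \eqref{upper} follows from \eqref{cap2} with $g=(1/y_0-1)^+$.

In the same way, applying $\Pi$ to \eqref{zeq} gives
\[
\zeta(\tau_1)=\zeta_0+\eps P(E)\,\Pi\mathcal A\zeta_0+O(\eps^2).
\]
By \eqref{norms}, $\|\zeta(\tau_1)\|\le(1-c\eps)\|\zeta_0\|+C\eps^2\le1$. By \eqref{rhobound}, $\|\rho(\tau_1)\|\le\eps$.
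\end{proof}

\subsection{Construction of an eliminating control}

In this subsection $\kappa\le\lambda\le\bar\lambda$, and time is reset to $0$ at the start of each stage. Let $h=\mu_L\widehat L$. Any control with $|w|\le h$ preserves the constraint $|L|\le\widehat L$. We first use controls of the form
\begin{equation}\label{ctrl}
w_k=\chi\min\{h,\bar l_kx_k\},\qquad w_i=0\ \ (i\ne k),\qquad0\le\chi\le1 .
\end{equation}
For these $U\le\lambda\gamma$. If $y\ge\eps^{3/2}$ and $p_k\ge\phi_k/2$, then $\bar l_kx_k\ge c\eps^{7/2}\ge h$, so that $U=\lambda\gamma\chi$.

The first stage starts a small oscillation.

\begin{proposition}\label{start}
Fix $K\ge1$ and an integer $n_0\ge10K/(\pi\kappa\gamma)$. From a relaxed state with $H\le K^2\eps^2$, the control \eqref{ctrl} with $\chi=(1+\cos\tau)/2$ leads at time $2\pi n_0$ to a relaxed state with $K^2\eps^2\le H\le C\eps^2$.
\end{proposition}

\begin{proof}
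We repeat the first part of the previous proof on $[0,2\pi n_0]$, comparing with the constant solution $(0,1)$ of \eqref{osc}. This gives \eqref{rhobound} and shows that $q$, $y-1$ and $\zeta-\zeta(0)$ are $O(\eps)$. Let $W=q+\mathrm i(y-1)$. By \eqref{zeq} and \eqref{yeq},
\[
\dot W=\mathrm iW+\eps W_1-\mathrm i\eps\lambda\gamma\chi+O(\eps^2+\|\rho\|),\qquad
\dot\zeta=\eps\Pi\mathcal A\zeta(0)+O(\eps^2+\|\rho\|),
\]
where $W_1=a\mathcal A\zeta(0)+\mathrm iQ(\zeta(0))$ is constant. As before, the final state is relaxed. The constant term contributes nothing over full periods, so
\[
W(2\pi n_0)=W(0)-\mathrm i\eps\lambda\gamma\pi n_0/2+O(\eps^2).
\]
Since $H=\frac12|W|^2+O(|W|^3)$, we have $|W(0)|\le2K\eps$. Hence $|W(2\pi n_0)|\ge3K\eps-C\eps^2\ge2K\eps$, which gives the claim.
\end{proof}

Let $\ell=\log(1/\eps)$ and $\operatorname{sat}(s)=\min\{1,s^+\}$. The main stage uses the \emph{trough feedback}, which is \eqref{ctrl} with
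\begin{equation}\label{trough}
\chi=\operatorname{sat}\Bigl(\frac{1-y}\eps\Bigr)\operatorname{sat}(\ell-|q|).
\end{equation}
It is locally Lipschitz, so the closed loop system is well posed. The first factor allows isolation only when $y<1$. The second equals $1$ at bounded energies, and serves to keep $S$ near $S^*$ in the last troughs.

In the setting of Proposition \ref{period}, this feedback gives $U(1/y_0-1)=\lambda\gamma(1/y_0-1)^++O(\eps)$. Therefore it attains the bound \eqref{upper}:
\begin{equation}\label{equal}
H(\tau_1)=E+\eps\gamma F_\lambda(E)+O(\eps^2).
\end{equation}
The error here depends on $\bar E$, so large energies need a different argument.

\begin{proposition}\label{large}
There is $\bar E_0$, independent of $\eps$, with the following property. From a relaxed state with energy $H_0\in[\bar E_0,2\ell]$, the trough feedback reaches $y\le\eps^{3/2}$ at a first time $\tau_*$, and
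\begin{equation}\label{taustar}
\tau_*\le C\ell^4+C\eps^{-1}H_0e^{-H_0},\qquad|z(\tau_*)|\le C\ell^2 .
\end{equation}
\end{proposition}

\begin{proof}
We take $\bar E_0\ge20$; the constants below do not depend on it. We may assume $\tau_*>0$. Let $s_j$ be the first time at which $H=H_0+j$. Suppose that for some $j\ge0$
\begin{equation}\label{induct}
s_j<\tau_*,\qquad E:=H_0+j\le\ell^2+1,\qquad\|\zeta\|\le j+1\ \text{ on }[0,s_j].
\end{equation}
This holds for $j=0$. Let $s'\le\infty$ be the first time after $s_j$ at which $|H-E|=1$, or $\|\zeta\|=j+2$, or $y=\eps^{3/2}$.

\emph{Step 1. Estimates up to $s'$.} By \eqref{Hbounds}, on $[0,s')$ we have $|z|+y\le CE$ and $1/y\le\min\{e^{E+2},\eps^{-3/2}\}$. Since $U\le\lambda\gamma$, \eqref{rhoeq} gives
\[
\|\rho\|\le C\delta,\qquad\delta:=\eps+\min\{\eps^2e^E,\eps^{1/2}\}.
\]
We note that
\begin{equation}\label{delta}
E^5\delta\le C\ell^{10}\eps^{1/2},\qquad\frac{E^5\delta}{\eps e^E}\le E^5e^{-E}+C\ell^{10}\eps .
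\end{equation}
Both quantities are as small as we wish if $\bar E_0$ is large and $\eps$ is small. In particular $p$ is close to $\phi$ and $U=\lambda\gamma\chi$. Let $g=\eps U(1/y-1)$, which is nonnegative by \eqref{trough}. Proposition \ref{normal} gives, on $[0,s')$,
\begin{equation}\label{crude}
\begin{aligned}
\dot q&=1-y+O(E^4\delta),&\qquad\dot y/y&=q-g+O(E^4\delta),\\
\dot H&=g+O(E^4\delta),&\qquad\dot\zeta&=O(E^4\delta).
\end{aligned}
\end{equation}

\emph{Step 2. Each long interval contains a deep trough.} Call a \emph{window} an interval $\mathcal I=[s,s+5E]\subset[s_j,s')$. Since $|H-E|<1$ there, \eqref{crude} gives $\int_{\mathcal I}g\le3$. We claim that $|q|\le1$ and $y<1$ at some time $s''\in[s,s+5E-1]$.

Suppose not. Whenever $|q|\le1$ in this interval, we have $y\ge1$ and $y-1-\log y\ge E-3/2$, so $y\ge3$ and $\dot q\le-1$. The interval then splits into at most three consecutive parts, on which $q>1$, $|q|\le1$ and $q<-1$. The middle part has length at most $2$. On each of the others we integrate the equation for $\dot y/y$ and use $|\log y|\le E+2$, finding that its length is at most $2(E+2)+4$. Hence $5E-1\le4E+18$, which contradicts $E\ge20$.

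As long as $y\le1$ we have $|\dot q|\le2$. Also, $y=1$ and $|q|\le3$ would give $H\le9/2<E-1$. Thus $y<1$ and $|q|\le3$ on $[s'',s''+1]$. There $-\log y\ge H-9/2\ge E-6$, so $\chi=1$ and $g\ge c\eps e^E$. By \eqref{crude} and \eqref{delta}, $H$ increases over each window by at least
\begin{equation}\label{gain}
c\eps e^E-CE^5\delta\ge\tfrac12c\eps e^E .
\end{equation}

\emph{Step 3. Passage to the next level.} We cut $[s_j,s')$ into consecutive windows and a remainder of length at most $5E$. Since $H<E+1$, \eqref{gain} gives
\begin{equation}\label{leveltime}
s'-s_j\le CE\bigl(1+\eps^{-1}e^{-E}\bigr).
\end{equation}
At the start of each piece $H\ge E$, and within a piece $H$ falls by at most $CE^5\delta<1$. So $H(s')\ne E-1$. By \eqref{crude}, \eqref{leveltime} and \eqref{delta}, $\|\zeta(s')-\zeta(s_j)\|<1$. Hence either $s'=\tau_*$, or $s'=s_{j+1}<\tau_*$. In the second case \eqref{induct} holds for $j+1$, provided that $E\le\ell^2$.

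Suppose that $E>\ell^2$. If $\chi>0$ and $y\ge\eps^{3/2}$, then $H\le\frac12\ell^2+\frac32\ell<E-1$. Thus $g=0$ on $[s_j,s')$. By Step 2 this interval contains no window, and by \eqref{crude} the energy cannot reach $E+1$. So $s'=\tau_*$.

The induction therefore ends with $s'=\tau_*$ after at most $\ell^2+1$ steps. Summing \eqref{leveltime} over the levels and using $|z|\le CE$, we get \eqref{taustar}.
\end{proof}

In the last stage there are so few cases that constant rates respect the capacity.

\begin{proposition}\label{final}
Fix $K\ge1$. From a state with $y\le\eps^{3/2}$, $|z|\le K\ell^2$ and $|L|\le\widehat L$, some admissible control gives $|x|\le\eps^{10}$ at $t=1/\eps$ and $|x|\le e^{-c/\xi}$ at a later time. Under $(H_3)$ it can be chosen so that, in addition, $x(t)\to0$ exponentially.
\end{proposition}

\begin{proof}
For $\eta\in[0,1]$ let $v^\eta>0$ be the principal left eigenvector of $M^*-\eta D$, with $v^\eta\phi=1$. By continuity its entries lie between two positive constants. The eigenvalue is $v^\eta(M^*-\eta D)\phi=-\eta v^\eta D\phi\le-c\eta$. So the control $l=\eta\bar l$ gives
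\begin{equation}\label{decay}
(v^\eta x)'\le\bigl(-c\eta+C|S-S^*|+C\xi\bigr)v^\eta x .
\end{equation}
Moreover, $|S'|\le C\eps^2$ as long as $|x|\le\eps^2$.

Take first $\eta=\eps^{2/3}$ for $0\le t\le1/\eps$. As long as $|x|\le\eps^2$ we have $|S-S^*|\le C\eps\ell^2=o(\eta)$, and so $|x(t)|\le C\eps^{7/2}e^{-c\eta t}$. This bound therefore holds on the whole interval. It gives $|w|\le C\eps^{25/6}\le h$ and $|x(1/\eps)|\le\eps^{10}$.

Then take $\eta=1$. While $|S-S^*|$ stays below a small constant, \eqref{decay} gives decay at a rate $c$, and $|w|\le C\eps^{10}\le h$. This lasts for a time at least $c/\xi$, at the end of which $|x|\le e^{-c/\xi}$. Afterwards we may set $l=0$. Under $(H_3)$ we keep $l=\bar l$ instead. Then $(\bar vx)'\le-(c-C\xi)\bar vx$ for all $t\ge1/\eps$, so $x\to0$ exponentially and $|w|\le C\eps^{10}\le h$ for all these $t$.
\end{proof}

\subsection{The critical capacity}

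\begin{theorem}\label{main}
Assume $(H_1)$, $(H_2)$ and let $\widehat L=\lambda\Lambda_\xi$. There are $c_*,C_*,\xi_*>0$ such that the following hold for $0<\xi<\xi_*$ and for solutions starting from $X_\xi$.

\smallskip
\noindent{\rm(a)} If $\lambda\le\kappa-C_*\sqrt\xi$, then for every admissible control $x_i(t)\ge c_*\xi$ for all $i$ and all $t\ge0$, and
\[
\limsup_{T\to\infty}\Bigl|\frac1T\int_0^Tx(t)\,dt-\xi\phi\Bigr|\le C_*\xi^{3/2}.
\]

\noindent{\rm(b)} If $\lambda\ge\kappa+C_*\sqrt\xi$, then some admissible control gives $|x(t)|\le e^{-c_*/\xi}$ at some time. Under $(H_3)$, some admissible control gives $x(t)\to0$ exponentially.

\smallskip
\noindent In particular, under $(H_1)$--$(H_3)$,
\begin{equation}\label{formula}
\widehat L_c(\xi)=\kappa\,\frac{\gamma\,\xi^2}{\mu_Lv_k}\bigl(1+O(\sqrt\xi)\bigr)\qquad\text{as }\xi\to0 .
\end{equation}
\end{theorem}

\begin{proof}
(a) We use Proposition \ref{period} with $\bar E=E_*$ and $\bar\lambda=1$. Set $\tau_0=0$, $E_j=H(\tau_j)$ and $\tau_{j+1}=\tau_j+P(E_j)$. We show by induction that the state at $\tau_j$ is relaxed and $E_j\le E_*$. This holds for $j=0$, and only the bound on $E_{j+1}$ needs proof.

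If $E_j\le E_*/2$, then $E_{j+1}\le E_*/2+C\eps\le E_*$. On $[E_*/2,E_*]$ the function $F_\lambda$ is Lipschitz, so $E\mapsto E+\eps\gamma F_\lambda(E)$ is increasing there. For $E_j$ in this interval, \eqref{upper} gives
\[
E_{j+1}\le E_*+\eps\gamma(\lambda-\kappa)G(E_*)+C\eps^2\le E_* ,
\]
if $C_*$ is large enough.

Since $\tau_j\to\infty$, \eqref{close} shows that for all times $q$ is bounded, $c\le y\le C$ and $x=\xi y(\phi+O(\eps))$. By \eqref{zeq}, $\dot q=1-y+O(\eps)$, so the long time means of $y$ are $1+O(\eps)$. Both assertions follow.

(b) A control which is admissible for one capacity is admissible for any larger one. Since $\kappa<1$, we may assume $\lambda\le1$. We prove the assertion for every relaxed initial state with $H\le2\ell$.

Take $\bar E=\bar E_0$. By Proposition \ref{oscprop} there is $E'\in(0,\bar E)$ such that $F_\lambda\ge F_\kappa\ge c\sqrt E$ on $[0,E']$. On $[E',\bar E]$ we have $F_\lambda\ge(\lambda-\kappa)G\ge cC_*\eps$. We can thus fix $K$ and $C_*$ so large that \eqref{equal} gives
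\[
H(\tau_1)\ge E+\eps^2\qquad\text{whenever }K^2\eps^2\le E\le\bar E .
\]
If initially $H<K^2\eps^2$, we first apply Proposition \ref{start}. Then we use the trough feedback. After finitely many periods the state is relaxed and $\bar E\le H\le2\ell$. Propositions \ref{large} and \ref{final} complete the proof.
\end{proof}

The control in (b) leaves places empty whenever the prevalence is high. The next result shows what happens if they are kept filled with the same class.

\begin{proposition}\label{full}
Fix $\lambda<1$ and $K>0$. There is $c>0$ such that the following holds for small $\xi$ and every $T>0$. If an admissible control isolates only class $k$ and
\[
\int_0^T\bigl(1-|L(t)|/\widehat L\bigr)dt\le K,
\]
then $x_i(t)\ge c\xi$ on $[0,T]$ for all $i$. In particular, the control \eqref{ctrl} with $\chi\equiv1$ gives $x_i(t)\ge c\xi$ for all $t\ge0$.
\end{proposition}

\begin{proof}
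Equality holds in \eqref{cap}, and $\int_0^{\eps T}(1-\theta)\,d\tau\le K\eps$. So, on each period contained in $[0,\eps T]$, an integration by parts in \eqref{balance} gives
\[
H(\tau_1)=E+\eps\gamma\bigl(\lambda G_0(E)-J(E)\bigr)+O(\eps^2).
\]
Since $G_0/J\to1$ as $E\to0$, there is $E^\circ>0$ with $\lambda G_0(E^\circ)<J(E^\circ)$. The induction in part (a) works with $E^\circ$ in place of $E_*$, and \eqref{close} covers the last, incomplete period.

For $\chi\equiv1$ we have $|L|=\widehat L(1-e^{-\mu_Lt})$ as long as $\bar l_kx_k\ge h$. By the first assertion, with $K=1/\mu_L$, we then have $\bar l_kx_k\ge c\xi>h$, so this situation never ends.
\end{proof}

\section{Problem $(P_t)$}

\begin{theorem}\label{time}
Assume $(H_1)$, $(H_2)$ and let $\widehat L=\lambda\Lambda_\xi$ with a fixed $\lambda>\kappa$. Then
\begin{equation}\label{mintime}
\lim_{\xi\to0}\gamma\xi\,T_\xi=\Theta(\lambda):=\int_0^\infty\frac{P(E)\,dE}{\lambda G(E)-J(E)}<\infty .
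\end{equation}
The controls of Section 2.2 achieve this value up to an arbitrarily small relative error.
\end{theorem}

\begin{proof}
Write $F=F_\lambda$. We have $F\ge(\lambda-\kappa)G$. By Proposition \ref{oscprop}, $\sqrt E\,P/F$ extends to a positive continuous function on $[0,\infty)$, and $P/F\le CEe^{-E}$ for large $E$. So $\Theta(\lambda)$ is finite. Recall that $\xi t=\eps\tau$.

\emph{Lower bound.} Fix $\bar E$ and $K$, and let $\Phi(E)=\int_0^E\min\{P/F,K\}$. This is an increasing $C^1$ function on $[0,\infty)$. For any admissible control define $\tau_j,E_j$ as in the proof of Theorem \ref{main}. Until $E_j$ first exceeds $\bar E$, \eqref{upper} and the uniform continuity of $\Phi'$ on bounded sets give
\[
\Phi(E_{j+1})-\Phi(E_j)\le\eps\gamma P(E_j)+o(\eps)=(1+o(1))\,\eps\gamma(\tau_{j+1}-\tau_j),
\]
uniformly in $j$ and in the control. During these periods $|x|\ge c\xi$, by \eqref{close}, so the target is not reached. Summing, and using $E_0=O(\eps^2)$, we get $\liminf\gamma\xi T_\xi\ge\Phi(\bar E)$. Now we let $K,\bar E\to\infty$.

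\emph{Upper bound.} Fix $\eta\in(0,1/2)$ and $\bar E\ge\bar E_0$. On $[0,\bar E]$ we have $c\sqrt E\le F\le C\sqrt E$. Let $K$ be large and $K^2\eps^2\le E\le\bar E$. By \eqref{equal}, the energy gain $\Delta$ of the trough feedback over one period satisfies
\[
(1-\eta)\eps\gamma F(E)\le\Delta\le C\eps\sqrt E\le CE/K .
\]
Since $\sqrt E\,P/F$ is positive and continuous on $[0,\bar E+1]$, we can fix $K$ so large that, for small $\eps$,
\[
\int_E^{E+\Delta}\frac PF\ge(1-\eta)\,\Delta\,\frac{P(E)}{F(E)}\ge(1-2\eta)\,\eps\gamma P(E).
\]
Summing over the periods, we see that the energy passes from $K^2\eps^2$ to above $\bar E$ in a $\tau$-time at most $\Theta(\lambda)/((1-2\eta)\eps\gamma)$. The stages in Propositions \ref{start}, \ref{large} and \ref{final} add at most $2\pi n_0+C\ell^4+C\eps^{-1}\bar Ee^{-\bar E}+1$, with $C$ independent of $\bar E$, and end with $|x|\le\eps^{10}$. Hence
\[
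\limsup_{\xi\to0}\gamma\xi T_\xi\le\frac{\Theta(\lambda)}{1-2\eta}+C\bar Ee^{-\bar E}.
\]
It remains to let $\eta\to0$ and $\bar E\to\infty$.
\end{proof}

\section{Mass action models and determination of the capacity}

Consider $m$ groups of sizes $N_\alpha>0$, and write $N=(N_\alpha)$. Each infected class belongs to one group, and $R_\alpha$ is $N_\alpha-S_\alpha$ minus the sum of $x_i+L_i$ over the classes of group $\alpha$. The model consists of \eqref{m3} and
\begin{equation}\label{multi}
\begin{aligned}
S_\alpha'&=\xi\nu(N_\alpha-S_\alpha)+\xi\eta_\alpha R_\alpha-S_\alpha\beta_\alpha x,\\
x'&=\sum_\alpha S_\alpha(\beta_\alpha x)b_\alpha-(V+\xi\nu)x-w .
\end{aligned}
\end{equation}
Here $\xi\nu\ge0$ is the birth and death rate and $\xi\eta_\alpha\ge0$ is the waning rate, with $\nu+\eta_\alpha>0$. The row vectors $\beta_\alpha\ge0$ are nonzero, and $b_\alpha$ is a probability vector supported on the classes of group $\alpha$. The transition matrix $V$ is block diagonal with respect to the groups and invertible, with nonpositive off-diagonal entries and nonnegative column sums. Hence $V^{-1}\ge0$.

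This is a system of the form \eqref{m1}--\eqref{m3}, with $\Sigma=\{S,x,L,R\ge0\}$ and $M(S)=\sum_\alpha S_\alpha b_\alpha\beta_\alpha-V$. We assume that $M(N)$ is irreducible. The reproduction number $\mathcal R(l)$ for constant rates $l$ is the spectral radius of $\sum_\alpha N_\alpha b_\alpha\beta_\alpha(V+\diag l)^{-1}$, and we write $R^0=\mathcal R(0)$. It is known that $\mathcal R(l)-1$ has the sign of the principal eigenvalue of $M(N)-\diag l$ (see \cite{DW}).

\begin{proposition}\label{verify}
If $R^0>1$, then \eqref{multi} satisfies $(H_1)$ and $(H_2)$. It satisfies $(H_3)$ if $\mathcal R(\bar l)<1$. For small $\xi$, no control gives $x\to0$ if $\mathcal R(\bar l)>1$, and an admissible constant control can give $x\to0$ from $X_\xi$ only if $\widehat L\ge c\xi$.
\end{proposition}

\begin{proof}
For $\psi\ge0$ let
\[
S_\alpha(\psi)=\frac{(\nu+\eta_\alpha)N_\alpha}{\nu+\eta_\alpha+\beta_\alpha\psi},\qquad
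\Psi(\psi)=V^{-1}\sum_\alpha S_\alpha(\psi)(\beta_\alpha\psi)b_\alpha .
\]
The map $\Psi$ is continuous, bounded and order preserving. If $\psi_0>0$ is a small multiple of the principal eigenvector of $M(N)$, then $M(S(\psi_0))\psi_0\ge0$, and so $\Psi(\psi_0)\ge\psi_0$. The iterates of $\psi_0$ increase to a fixed point $\phi>0$. Then $(H_1)$ holds with $S^*=S(\phi)$.

Since $r(S)=v(M(S)-M^*)\phi(S)$, we have
\begin{equation}\label{rS}
r(S)=\sum_\alpha(S_\alpha-S_\alpha^*)(vb_\alpha)\,\beta_\alpha\phi(S).
\end{equation}
Thus $a_\alpha=(vb_\alpha)\beta_\alpha\phi>0$. Also $u_\alpha=S^*_\alpha\beta_\alpha\phi>0$, so $au>0$. We use the scalar product $(z,z')=\sum_\alpha a_\alpha z_\alpha z'_\alpha/u_\alpha$. It satisfies $(u,z)=az$, so $\Pi$ is an orthogonal projection. With $\psi=\phi'(S^*)z$,
\[
(\mathcal Az)_\alpha=-(\nu+\eta_\alpha)z_\alpha-(\beta_\alpha\phi)z_\alpha-S_\alpha^*\beta_\alpha\psi .
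\]
By \eqref{rS}, $\frac12r''(S^*)(z,z)=\sum_\alpha z_\alpha(vb_\alpha)\beta_\alpha\psi$. Therefore
\[
(\mathcal Az,z)\le-\sum_\alpha\frac{a_\alpha z_\alpha^2}{S^*_\alpha}-\frac12r''(S^*)(z,z).
\]
Kingman's theorem \cite{King} says that if each entry of a nonnegative matrix is a log-convex function of a parameter, or vanishes identically, then so is its spectral radius. We apply it to $M(S)$ plus a large multiple of the identity, along the curve $S_\alpha=S_\alpha^*\exp(sz_\alpha/S^*_\alpha)$. It follows that $r$ is convex in $s$, whence
\[
r''(S^*)(z,z)+\sum_\alpha\frac{a_\alpha z_\alpha^2}{S_\alpha^*}\ge0 .
\]
So $(\mathcal Az,z)<0$ for $z\ne0$. Taking $z=u$ gives $\gamma>0$, and taking $z\in\ker a$ shows that $\Pi\mathcal A$ is Hurwitz on $\ker a$. This proves $(H_2)$.

If $\mathcal R(\bar l)<1$, then $(H_3)$ holds with the principal left eigenvector of $M(N)-D$, because $M(S)\le M(N)$ on $\Sigma$.

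Finally, suppose that $x(0)\ne0$ and $x\to0$ under a control with $l(t)\le l^0$. Then $L\to0$ and $S\to N$. The principal eigenvalue of $M(N)-\diag l^0$ is at most $\xi\nu$, since otherwise the product of its left eigenvector with $x$ would eventually increase. For small $\xi$ this excludes $\mathcal R(\bar l)>1$. For a constant control it forces $|l|\ge c$, because $R^0>1$. Starting from $X_\xi$ we have $x_i\ge c\xi$ on $[0,1]$, and so $|L(1)|\ge c\xi$.
\end{proof}

We now take one group, with $N=1$, $\nu=0$, $\eta_1=1$, and omit the index $\alpha$. Then $R^0=\beta V^{-1}b$. The generation time has density $\beta e^{-Vt}b/R^0$, with first and second moments
\[
T_1=\beta V^{-2}b/R^0,\qquad T_2=2\beta V^{-3}b/R^0 .
\]
The number $\mathcal R_i=(\beta V^{-1})_i$ counts the infections which an individual now in class $i$ would still cause in a fully susceptible population. Let $\mathcal R_*=\max\{\mathcal R_i:\ \bar l_i>0\}$.

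\begin{theorem}\label{single}
For the one-group model with $R^0>1$,
\begin{equation}\label{Lambda1}
\Lambda_\xi=\frac{(R^0-1)T_1}{\mu_L\mathcal R_*}\Bigl(1+(R^0-1)\frac{T_2}{2T_1^2}\Bigr)\xi^2 .
\end{equation}
Moreover, Theorem \ref{main}{\rm(b)} holds for every initial state in $\Sigma$ with $|L(0)|\le\widehat L$, with constants independent of that state.
\end{theorem}

\begin{proof}
A direct check gives
\[
S^*=\frac1{R^0},\qquad\phi=(1-S^*)V^{-1}b,\qquad v=\frac{\beta V^{-1}}{(R^0-1)T_1},\qquad a=\frac{R^0}{T_1}.
\]
Let $j(S)=S\beta\phi(S)$, so that $j(S^*)=1-S^*$ and $\gamma=-\mathcal A=1+j'(S^*)$. The eigenvalue equation reads $\phi(S)=j(S)(V+r(S))^{-1}b$. Hence $1=j(S)\,v(V+r(S))^{-1}b$, and differentiation gives
\[
\frac{j'(S^*)}{j(S^*)}=a\,\frac{vV^{-2}b}{vV^{-1}b}=\frac{R^0T_2}{2T_1^2}.
\]
Substituting in \eqref{unit}, we obtain \eqref{Lambda1}.

For the second assertion we use the normalization and the variables of Section 2. Here $\zeta=0$, and we may assume $x(0)\ne0$. We start with $l=0$, so that $L\to0$.

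Suppose that $|q|\le1$ at a time $t\ge1$. Since $|S'|\le C$ on $\Sigma$, we have $S\ge S^*/2$ on an interval $[t-c,t]$, and there $x'\ge M(S^*/2)x$. This matrix is irreducible, so $x_i(t)\ge c|x(t-c)|\ge c|x(t)|$ for all $i$. Hence $\dot q\le C-cy$ at time $t$. So there is $C_0$, independent of $\eps$ and of the solution, such that $\dot q\le-1$ whenever $t\ge1$, $|q|\le1$ and $y\ge C_0$.

We claim that $|q|\le1$ and $y\le C_0$ at arbitrarily large times. Otherwise $q$ can eventually cross $[-1,1]$ only downwards and cannot stay in it. Then either $q>1$ for all large $t$, or $q<-1$ for all large $t$. In the first case $x'\ge M(S^*+\eps/a)x$, and this matrix has a positive principal eigenvalue, so $x$ is unbounded. In the second case $x'\le M(S^*-\eps/a)x$, so $x\to0$ and $S\to1$. Both are impossible, which proves the claim.

Choose such a time $\tau_1$, so large that $|L|\le\kappa\Lambda_\xi$ from $\tau_1-1$ on. For $l=0$ we have $|\dot z|\le C(1+y)$ and $|\dot y|\le C|z|y$ on all of $\Sigma$. Hence $z$ and $y$ are bounded on an interval $[\tau_1-c,\tau_1]$, uniformly in $\eps$. By \eqref{rhoeq} with $U=0$,
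\[
\|\rho(\tau_1)\|\le Ce^{-c/\eps}+C\eps^2\le\eps .
\]
So the state at $\tau_1$ is relaxed, also if $\lambda$ is replaced by $\min\{\lambda,1\}$. If $y\le\eps^{3/2}$, we apply Proposition \ref{final}. Otherwise $H\le\frac12+C_0+\frac32\ell\le2\ell$, and the proof of Theorem \ref{main}(b) applies.
\end{proof}

\begin{remark}
Consider the SAILR model \eqref{sailr} with $\sigma,\beta_I,\mu_I,\mu_L>0$ and $\beta_A,\mu_A\ge0$. Set $k_A=\sigma+\mu_A$ and $\varpi=\sigma\beta_I/(\mu_I\beta_A+\sigma\beta_I)$. Then
\[
\mathcal R_A=R^0=\frac{\mu_I\beta_A+\sigma\beta_I}{k_A\mu_I},\qquad\mathcal R_I=\frac{\beta_I}{\mu_I},
\]
\[
T_1=\frac1{k_A}+\frac\varpi{\mu_I},\qquad\frac{T_2}2=\frac1{k_A^2}+\frac\varpi{k_A\mu_I}+\frac\varpi{\mu_I^2},
\]
and $\mathcal R(l)$ is the reproduction number found in \cite{Mar}. If $\mathcal R(\bar l)<1<R^0$, the critical capacity is $\kappa(1+O(\sqrt\xi))$ times \eqref{Lambda1}. When both classes are detectable, the trough feedback isolates the asymptomatic if $\beta_A\mu_I>\beta_I\mu_A$, and the symptomatic if the reverse inequality holds.
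\end{remark}

\section{Conclusions}

For slowly waning immunity, the isolation capacity needed for elimination is of order $\xi^2$, while the endemic prevalence is of order $\xi$. Formula \eqref{formula} has a simple reading. The effect of removing an infective persists in the epidemic oscillations for a time $1/(\gamma\xi)$, much longer than one generation of infection. The critical admission rate $\mu_L\widehat L_c$ is the one which would remove, in that time, the fraction $\kappa$ of the reproductive value $vx\approx\xi$ present at the endemic state.

As an illustration, take a single infectious class with $R^0=3$, an infectious period of five days and immunity lasting one year. The leading term of the critical admission rate is the fraction $\kappa R^0T_1\xi\approx2.6\%$ of the endemic incidence, whereas a constant detection rate has to catch two thirds of the cases. This figure is only indicative, because we have not estimated $\xi_*$ and $C_*$.

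The results have other limits. The deeper troughs come with higher peaks, and elimination takes a time of order $1/\xi$. The feedback requires knowledge of $vx$ and $S$, which in practice leads to identification problems like the one in \cite{Mar}. Seasonal forcing and imported cases act on the same oscillations as the control, and their effect on the threshold remains to be determined.

\end{document}
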